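\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Quantitative Isoperimetry in Complex Function Fields, and\\
the Borell-Brascamp-Lieb Inequality with One Concave Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The isoperimetric and Brunn-Minkowski inequalities have asymptotic counterparts in which
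sets are replaced by spaces of rational functions, sums by products, and volume by
dimension. The known stability theorems for sets concern, in this language, spaces spanned
by monomials. We prove sharp stability for arbitrary spaces. Let $R$ be a
finite-dimensional space containing $1$ and generating a complex function field of
dimension $n$, and let $k$ be large in terms of $R$ and $\delta$. If $U$ has the dimension
of $R^k$, and multiplication by $R$ enlarges $U$ at most $1+\delta$ times as much as it
enlarges $R^k$, then $U$ is $O_n(\sqrt\delta)$-close to a multiple of $R^k$ and
$O_n(\delta)$-close to a complete linear series. The constants depend only on $n$, and the
exponent $1/2$ is optimal for $n\ge2$. For polynomials this gives a stable form of
Macaulay's theorem. We deduce $\sqrt{\delta/\lambda}$-stability for the asymptotic
Pr\'ekopa-Leindler and Borell-Brascamp-Lieb inequalities ($p>-1/n$) between a $p$-concave
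filtration and an arbitrary one. This carries to all complex function fields the theorem of
Figalli, van Hintum and Tiba for one $p$-concave function.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Sharp stability estimates are now available for the basic inequalities of the
Brunn-Minkowski theory in $\R^n$. The inequalities themselves belong to a wider setting,
in which a set is replaced by a vector space of rational functions. This paper proves the
sharp estimates in that setting, when one of the two inputs is convex and the other is
arbitrary.

\subsection{The isoperimetric and Brunn-Minkowski inequalities}

A convex body $K$ minimizes its own anisotropic perimeter among sets of the same volume.
Figalli, Maggi and Pratelli \cite{FMP} proved that a set which misses the minimum by a
factor $1+\delta$ is $O_n(\sqrt\delta)$-close to a translate of $K$.\footnote{We write
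$O_m(a)$ for a quantity of absolute value at most $C_ma$, where $C_m$ depends only on $m$.}
Barchiesi and Julin \cite{BJ} obtained the corresponding bound for the Minkowski sum of a
convex body and an arbitrary set, and Figalli, van Hintum and Tiba \cite{FHT23} treated two
arbitrary sets. In the lattice, Ruzsa \cite{Ruz} found the asymptotic minimum of
$|A+R|-|A|$ for a finite generating set $R\subset\mathbb Z^n$. Its $\sqrt\delta$-stability
is due to Barber, Erde, Keevash and Roberts \cite{BEKR}.

\subsection{The Pr\'ekopa-Leindler and Borell-Brascamp-Lieb inequalities}

For $s,t>0$ put $M_{\lambda,p}(s,t)=(\lambda s^p+(1-\lambda)t^p)^{1/p}$, read as
$s^\lambda t^{1-\lambda}$ for $p=0$, and put $M_{\lambda,p}(s,t)=0$ if $st=0$. The
Borell-Brascamp-Lieb inequality states that if $p\ge-1/n$, $\int f=\int g$ and
$h(\lambda x+(1-\lambda)y)\ge M_{\lambda,p}(f(x),g(y))$, then $\int h\ge\int f$. The case
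$p=0$ is the Pr\'ekopa-Leindler inequality. Figalli, van Hintum and Tiba \cite{FHT25}
proved its sharp stability for $p>-1/n$. When one input is $p$-concave they also found the
right dependence on $\lambda$.

\begin{thm}[{\cite[Theorem 1.9]{FHT25}}]\label{thm:FHT}
Let $\lambda\in(0,1/2]$ and $p>-1/n$. If $f,g,h$ are as above, $f$ is $p$-concave and
$\int h\le(1+\delta)\int f$, then
$\inf_v\int|g(\cdot+v)-f|=O_{n,p}(\sqrt{\delta/\lambda})\int f$.
\end{thm}

Machado and Ramos \cite{MR} recently gave a shorter proof for $p=0$.

\subsection{From sets to linear spaces}

Let $\K$ be a finitely generated field over $\C$ of transcendence degree $n\ge1$. A
\emph{subspace} of $\K$ is always a finite-dimensional one over $\C$. We write $UV$ for the
span of the products $uv$, call $\phi U$ with $\phi\in\K^*$ a \emph{translate} of $U$, and
measure distances by
\[
\Delta(U,V)=\dim U+\dim V-2\dim(U\cap V).
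\]
A \emph{model} is a smooth projective variety with function field $\K$. A divisor $D$ on a
model defines the \emph{complete linear series} $\LL(D)=\{f:\dv f+D\ge0\}\cup\{0\}$.

If $\K=\C(x_1,\dots,x_n)$ and all spaces are spanned by monomials, then dimension, product
and $\Delta$ become cardinality, sumset and the size of the symmetric difference in
$\mathbb Z^n$. Lattice polytopes give complete linear series. So sets are a very special
case of subspaces, and complete linear series play the part of convex sets.

The isoperimetric problem of minimizing $\dim UR-\dim U$ was studied for algebras by Gromov
\cite{Gro}. For polynomials its solution is Macaulay's theorem \cite{Mac}: if $U$ is a
space of forms of one degree and has the dimension of $\C[x]_k$, then
$\dim U\C[x]_1\ge\dim\C[x]_{k+1}$. Equality forces a common factor \cite{Got,BGM}, and
growth one step away from the extremal value is analysed in \cite{CM}. Linear versions of
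Kneser's theorem, and of Freiman's theorem on curves, are studied in \cite{HLX,BCZ}. The
Brunn-Minkowski inequality for linear series is proved in \cite{KK,LM}. For nef and big
divisors, Boucksom, Favre and Jonsson \cite{BFJ} determined the equality cases and proved
Diskant's inequality, which gives stability with exponent $1/n$.

The proofs in \cite{KK,LM} pass from a subspace to its set of leading monomials. This does
not transfer stability, because it forgets the subspace. For instance, the leading
monomials of a general subspace of $\C[x]_k$ form a lexicographic segment, which is convex
up to a negligible error, although the subspace has no structure at all. We know of no
earlier stability theorem for arbitrary subspaces with $n\geq2$ and a fixed relative deficit
$\delta$, even for polynomials.

\subsection{Main results}

Our first result is a sharp quantitative isoperimetric inequality. It assumes nothing about
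the degrees or the shape of the elements of $U$.

\begin{thm}\label{thm:iso}
Let $R\subset\K$ be a subspace which contains $1$ and generates $\K$ as a field. Let
$\delta>0$ and $k\ge k_0(R,\delta)$. Let $U\subset\K$ be a subspace such that
\begin{itemize}
\item $\dim U=\dim R^k$, and
\item $\dim UR-\dim U\le(1+\delta)(\dim R^{k+1}-\dim R^k)$.
\end{itemize}
Then there exist $\phi\in\K^*$ and a divisor $D$ on a model of $\K$ such that
\[
\Delta(U,\phi R^k)=O_n(\sqrt\delta)\dim U
\qquad\text{and}\qquad
\Delta(U,\LL(D))=O_n(\delta)\dim U .
\]
\end{thm}

Only the threshold $k_0$ depends on $\K$ and $R$. For polynomials we obtain a stable form
of Macaulay's theorem with a linear rate. Here $x=(x_0,\dots,x_n)$.

\begin{cor}\label{cor:mac}
Let $\delta>0$ and $m\ge k\ge k_0(n,\delta)$. Let $U\subset\C[x]_m$ satisfy
$\dim U=\dim\C[x]_k$ and
\[
\dim U\C[x]_1-\dim U\le(1+\delta)(\dim\C[x]_{k+1}-\dim\C[x]_k).
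\]
Then a single form of degree at least $m-(1+O_n(\delta))k$ divides every element of a
subspace of $U$ of codimension $O_n(\delta)\dim U$.
\end{cor}

\begin{rmk}
The square root in Theorem \ref{thm:iso} cannot be improved for $n\ge2$. Take
$R=\langle1,x,y,xy\rangle$, and let $U$ be spanned by the monomials in a box with sides
about $(1+\sqrt\delta)k$ and $k/(1+\sqrt\delta)$, with one incomplete row to adjust the
dimension. The hypotheses hold for large $k$. Passing to leading monomials shows that the
best $\phi$ is a monomial, so the distance is of order $\sqrt\delta\,k^2$. For $n>2$,
multiply by a cube.
\end{rmk}

The other two results are asymptotic. We fix a free ultrafilter on $\mathbb N$ and take all
limits in $k$ along it, so that they exist. A \emph{linear set} is an arbitrary sequence
$U=(U(k))_k$ of subspaces, and its volume is $|U|=\lim n!\,k^{-n}\dim U(k)$. Products,
intersections, inclusions and translation by a sequence $\phi=(\phi_k)$ in $\K^*$ are taken
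term by term. For linear sets, $\Delta(U,V)=|U|+|V|-2|U\cap V|$.

\begin{defn}
A linear set $K$ is a \emph{convex body} if $K(0)=\C$, $K(k)K(l)\subset K(k+l)$,
$K(k)\subset\LL(kH)$ for some divisor $H$ on a model, and the ratios of elements of $K(k)$
generate $\K$ for all large $k$. Its dilates are $K^\rho(k)=K(\lfloor\rho k\rfloor)$.
\end{defn}

Examples are $K(k)=R^k$, and $K(k)=\LL(kD)$ for a big divisor $D$. The volume of a convex
body is an ordinary limit, and is positive and finite \cite[Section 2]{LM}.

\begin{thm}\label{thm:BM}
Let $K$ be a convex body, let $\lambda,\rho>0$, and let $U$ be a linear set with
$|U|=\rho^n|K|$. Then $|K^\lambda U|\ge(\rho+\lambda)^n|K|$. If $\lambda\le2\rho$ and
$|K^\lambda U|\le(\rho+\lambda+\lambda\delta)^n|K|$ for some $\delta>0$, then there is a
sequence $\phi$ with
\[
\Delta(U,\phi K^\rho)=O_n(\sqrt\delta)|U|.
\]
\end{thm}

Functions are described by their level sets.

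\begin{defn}
A \emph{filtration} is a family $g=(G_t)_{t>0}$ of linear sets with $G_t\subset G_s$ for
$s\le t$. Its integral is $\int g=\int_0^\infty|G_t|\,dt$. A filtration $\ell=(L_t)$ is
\emph{$p$-concave} if, for some $t_0\in(0,\infty]$, $L_t$ is a convex body for $t<t_0$ and
is zero for $t\ge t_0$, and if for all $s,t>0$ and $k,l\ge1$
\[
L_s(k)L_t(l)\subset L_{M_{k/(k+l),p}(s,t)}(k+l).
\]
\end{defn}

\begin{thm}\label{thm:BBL}
Let $\lambda\in(0,1/2]$, $p\in(-1/n,\infty)$ and $\delta>0$. Let $\ell=(L_t)$, $g=(G_t)$
and $h=(H_t)$ be filtrations such that
\begin{itemize}
\item $\ell$ is $p$-concave and $0<\int\ell<\infty$,
\item $\int g=(1-\lambda)^n\int\ell$,
\item $L_s^\lambda\,G_t\subset H_{M_{\lambda,p}(s,t)}$ for all $s,t>0$, and
\item $\int h\le(1+\delta)\int\ell$.
\end{itemize}
Then there is a single sequence $\phi$ such that
\[
\int_0^\infty\Delta(G_t,\phi L_t^{1-\lambda})\,dt
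=O_{n,p}\Big(\sqrt{\delta/\lambda}\Big)\int\ell .
\]
\end{thm}

An arbitrary linear set cannot be dilated, so here $g$ stands for the function
$g(\cdot/(1-\lambda))$ of Theorem \ref{thm:FHT}. With this change, Theorem \ref{thm:FHT}
corresponds to the monomial case of Theorem \ref{thm:BBL}, and $p=0$ is the
Pr\'ekopa-Leindler inequality. No Euclidean stability theorem is used in the proofs.

\begin{rmk}
In all these results one input is convex or $p$-concave. We do not prove an analogue for
two arbitrary subspaces of the main theorems of \cite{FHT23,FHT25}.
\end{rmk}

\subsection{The two steps behind Theorem \ref{thm:iso}}

Let $B$ be a very ample divisor on a model $X$, and put $d=B^n$ and $S=\LL(B)$. Fix an even
integer $q\ge8d$, and write $\partial U=\dim US^q-\dim U$. Call $U$
\emph{$(k,\delta)$-round} if
\[
(1-\delta)\frac{dk^n}{n!}\le\dim U\le(1+\delta)\frac{dk^n}{n!}
\qquad\text{and}\qquad
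\partial U\le(1+\delta)\,q\,\frac{dk^{n-1}}{(n-1)!}.
\]
The first and main step shows that a round space lies, up to a linear error, in a complete
linear series of nearly minimal degree.

\begin{thm}\label{thm:deg}
Let $\delta>0$ be small in terms of $n$, and let $k\ge k_0(n,d,q,\delta)$. If $U$ is
$(k,\delta)$-round, then there is a divisor $D$ on $X$ with
\[
D\cdot B^{n-1}\le(1+O_n(\delta))dk
\qquad\text{and}\qquad
\dim(U\cap\LL(D))\ge(1-O_n(\delta))\dim U .
\]
\end{thm}

The second step compares two complete linear series. It is the counterpart of the
stability of the Brunn-Minkowski inequality for convex sets, and we include a short proof.

\begin{prop}\label{prop:div}
Let $\alpha,\beta$ be big classes of volume $1$ on a model, with
$\vol(\frac{\alpha+\beta}2)^{1/n}\le1+\delta$ for some small $\delta>0$. Then there is a
class $\Gamma$ such that $\alpha-\Gamma$ and $\beta-\Gamma$ are pseudoeffective and
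$\vol\Gamma\ge1-O_n(\sqrt\delta)$.
\end{prop}

\subsection{Structure of the paper}

Section \ref{sec:not} fixes notation. Sections \ref{sec:over}--\ref{sec:deg} prove Theorem
\ref{thm:deg}, and Section \ref{sec:div} proves Proposition \ref{prop:div}. In Section
\ref{sec:iso} we combine them to obtain Theorem \ref{thm:iso}, Corollary \ref{cor:mac} and
Theorem \ref{thm:BM}. Sections \ref{sec:over2} and \ref{sec:BBL} concern Theorem
\ref{thm:BBL}.

\section{Notation}\label{sec:not}

The letter $C$ denotes a constant that depends only on $n$, unless stated otherwise. The
conclusions of Theorems \ref{thm:iso} and \ref{thm:BM} and of Corollary \ref{cor:mac} are
trivial unless $\delta$ is small in terms of $n$, so we assume that it is. ``Almost all
$k$'' refers to the ultrafilter. Put
\[
e(U,V)=\dim U-\dim(U\cap V).
\]
This satisfies the triangle inequality, and $\Delta(U,V)=e(U,V)+e(V,U)$.

A \emph{class} is an element of the real N\'eron-Severi space, and \emph{psef} means
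pseudoeffective. We use the following standard facts \cite{Laz,LM}. On a projective variety
of dimension $n$, the volume $\vol D=\lim n!\,k^{-n}h^0(kD)$ extends to a continuous
$n$-homogeneous function on classes. It is positive exactly on big classes, it increases in
psef directions, and it equals $\xi^n$ for nef $\xi$. The function $\vol^{1/n}$ is concave
on big classes. Comparing it with its tangent plane at an ample class $\mu$ gives
\begin{equation}\label{eq:tangent}
\vol\xi\le\frac{(\xi\cdot\mu^{n-1})^n}{(\mu^n)^{n-1}}\qquad\text{for big }\xi .
\end{equation}
On a model, a nonzero psef class $\xi$ has $\xi\cdot\mu^{n-1}>0$, so psef classes of
bounded degree form a compact set.

By \cite[Theorem A and Corollary C]{BFJ}, the volume is $C^1$ on the big classes of a
model, and its derivative in the direction of a prime divisor $F$ is $n$ times the
restricted volume on $F$. The latter is at most the volume of the restriction to $F$. Thus,
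for $n\ge2$,
\begin{equation}\label{eq:deriv}
\frac{d}{du}\vol(\xi+uF)\Big|_{u=0}\le n\vol_F(\xi|_F)\qquad\text{for big }\xi .
\end{equation}

\begin{lem}\label{lem:eff}
Let $\mathcal C$ be a compact set of big classes on a model $X$, and let $k$ be large in
terms of $\mathcal C$. If $D,D'$ are integral divisors and the class of $D-D'$ lies in
$k\mathcal C$, then $\LL(D)$ contains a translate of $\LL(D')$.
\end{lem}

\begin{proof}
We need a nonzero section of $D-D'$. By compactness, we may assume that $\mathcal C$ is a
small neighbourhood of one big class. Write that class as an ample class plus an effective
$\Q$-divisor $E$, and let $H$ be very ample. For large $k$ the divisor
$D-D'-\lfloor kE\rfloor-K_X-(n+1)H$ is ample. So $D-D'-\lfloor kE\rfloor$ is globally
generated, by Kodaira vanishing and Castelnuovo-Mumford regularity.
\end{proof}

\begin{lem}\label{lem:approx}
Let $K$ be a convex body and $\eps>0$. There are a very ample divisor $B$ on a model and an
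integer $j\ge1$ such that $(1-\eps)|K|\le B^n/j^n\le|K|$, and such that $K(k)$ contains a
translate of $\LL(\lfloor k/j\rfloor B)$ for all large $k$.
\end{lem}

\begin{proof}
By Fujita approximation for graded linear series \cite[Theorem D]{LM}, for large $a$ the
space $R=K(a)$ satisfies $\lim_m n!\,(am)^{-n}\dim R^m>(1-\eps)|K|$. Choose a model on
which $R\subset\LL(M)$ is base point free. The ring $\bigoplus\LL(mM)$ is finite over
$\bigoplus R^m$ and has the same field of fractions. Hence there are $c$ and a nonzero
$f\in R^c$ with $f\LL(mM)\subset R^{m+c}$ for all $m$. As $M$ is nef and big, there is an
ample $\Q$-divisor $B/j$, with $B$ very ample, such that $M/a-B/j$ is big and
$B^n/j^n\ge(1-\eps)|K|$.

Write a large $k$ as $a(m+c)+b$, with $b$ bounded and $K(b)\ne0$. Then $K(k)$ contains a
translate of $\LL(mM)$. By Lemma \ref{lem:eff}, this contains a translate of
$\LL(\lfloor k/j\rfloor B)$. In particular $B^n/j^n\le|K|$.
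\end{proof}

\section{Theorem \ref{thm:deg}: structure of the proof}\label{sec:over}

A subspace has no points, so we cannot slice it or transport it. Generic hyperplane
sections take the place of both operations.

\begin{enumerate}
\item For a product $g$ of $j$ generic linear forms, let $U:g$ consist of the quotients by
$g$ of those elements of $U$ that are divisible by $g$. It plays the part of the inner
parallel set at depth $j$.
\item A version of Green's restriction theorem shows that the radius of $U:g$ is at most
that of $U$ minus $j$. For round $U$ this is nearly an equality.
\item Some hyperplane section of some $U:g$ is again round. By induction we reach a curve,
where a round space has nearly minimal degree. So $E=U:g$ has nearly minimal degree when
$j$ is a small multiple of $k$. In this way the division by $g$ discards the stray elements
of $U$.
\item The space $U:g$ hardly depends on $g$. Hence $g'E$ lies almost entirely in $U$, for
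any other generic product $g'$ of the same length.
\item The sum of $n+1$ such spaces $g'E$ already has nearly the dimension of $U$, and it
has nearly minimal degree.
\end{enumerate}

Each step loses only $O_n(\delta)$, however large $d$ is.

\section{Preliminary results for the proof of Theorem \ref{thm:deg}}\label{sec:pre}

In this section and the next, $X$ is a smooth irreducible projective variety of dimension
$n\ge1$, and $S\subset H^0(X,B)$ is any space of sections that embeds $X$, with $d=B^n$. We
regard $U$ as a space of sections of a line bundle $M$. For a nonzero section $g$ of $jB$,
put
\[
U:g=\{f\in H^0(X,M-jB):gf\in U\}.
\]

Elements $y_1,y_2,\dots$ of $S$ are \emph{generic} if their coordinates are algebraically
independent over a countable field of definition of all the data. Any subfamily is then
generic for objects built from the data and from the remaining $y_i$. The dimensions and
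degrees below are the same for all generic choices. We write
\[
Y_i=\{y_i=0\},\qquad g_i=y_1\cdots y_i,\qquad Y=Y_1 .
\]
By Bertini's theorem, $Y$ is smooth and irreducible of degree $d$ if $n\ge2$, and consists
of $d$ distinct points if $n=1$. The kernel of restriction to $Y$ is $y_1(U:y_1)$. Hence
\begin{equation}\label{eq:slice}
\dim U=\dim(U:g_j)+\sum_{i<j}\dim(U:g_i)|_{Y_{i+1}} .
\end{equation}

If $U\ne0$ has fixed divisor $F$, put $\deg U=(M-F)\cdot B^{n-1}/d$, and put
$\deg0=-\infty$. The degree is monotone under inclusion, and $\deg US^j\le\deg U+j$. Since
$Y$ shares no component with $F$, we have $\deg(U:y_1)\le\deg U-1$. If $n\ge2$, then $Y$
contains no component of the base locus of the moving part of $U$, and so
$\deg U|_Y=\deg U$.

We compare dimensions with the following functions of an integer $r$:
\[
P_0(r)=\begin{cases}0&r\le0,\\ 1&1\le r\le d^2,\\ d&r>d^2,\end{cases}
\qquad\qquad P_m(r)=\sum_{i\le r}P_{m-1}(i).
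\]
For $m\ge1$ and $r\ge0$ we have $P_m(r)=\frac d{m!}(r+O_{m,d}(1))^m$.

\begin{lem}\label{lem:points}
If $n=1$ and $\dim U\ge d^2$, then $\dim U|_Y=d$.
\end{lem}

\begin{lem}\label{lem:green}
For every $U$ and every integer $r$ the following hold.
\begin{enumerate}
\item[(a)] If $\dim U\le P_n(r)$, then $\dim(U:g_i)\le P_n(r-i)$ for all $i$.
\item[(b)] If $\dim U\ge P_n(r)$, then $\dim U|_Y\ge P_{n-1}(r)$.
\item[(c)] If $n\ge2$ and $\dim U|_Y\le P_{n-1}(r)$, then
$\dim(U:g_i)|_{Y_{i+1}}\le P_{n-1}(r-i)$ for all $i$.
\item[(d)] If $\dim U>P_n(r)$, then $\dim US^i>P_n(r+i)$ for all $i$.
\item[(e)] We have $U\subset US^q:g_q$ and $\dim US^q-\dim(US^q:g_q)\ge q\dim U|_Y$. In
particular $\partial U\ge q\dim U|_Y$.
\end{enumerate}
\end{lem}

The induction that proves Lemma \ref{lem:green} is the one Green used for projective space
\cite{Gre}.

\subsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:points}]
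Suppose not. Near a general $y_0\in S$, the zeros $x_1(y),\dots,x_d(y)$ of $y$ vary
holomorphically. In local trivializations we then have a relation
\[
\sum_{a\in I}c_a(y)\,u(x_a(y))=0\qquad\text{for all }u\in U,
\]
where $I\ne\emptyset$ and the $c_a$ are holomorphic. After moving $y_0$, we may assume that
no $c_a(y_0)$ vanishes. Write $x_a=x_a(y_0)$.

As $\dim U>d(d-1)$, some nonzero $u\in U$ vanishes to order at least $d-1$ at every $x_a$.
Let $m\ge d-1$ be the least of these orders over $a\in I$. The section $y_0$ is a local
coordinate near $x_a$, and for $y=y_0-\eps z$ its value at $x_a(y)$ is
$\eps z(x_a)+O(\eps^2)$. So the coefficient of $\eps^m$ in the relation gives
$\sum_ac_a'z(x_a)^m=0$ for all $z\in S$, with the $c'_a$ not all zero. By polarization,
$\sum_ac'_az_1(x_a)\cdots z_m(x_a)=0$ for all $z_1,\dots,z_m\in S$. Since $S$ separates
points and $m\ge d-1$, such a product can be made to vanish at all of the $x_a$ except any
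given one. Hence every $c'_a$ is zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:green}]
It suffices to prove (a) for $i=1$. For $n=1$, both (a) and (b) follow from Lemma
\ref{lem:points} and the fact that $U|_Y\ne0$ when $U\ne0$.

Let $n\ge2$, and put $a_i=\dim(U:g_i)|_{Y_{i+1}}$. We have
$(U:g_i)|_{Y_{i+1}}\subset U|_{Y_{i+1}}:g_i$, so (c) follows from (a) on $Y_{i+1}$. By
\eqref{eq:slice}, $\dim U=\sum_{i\ge0}a_i$ and $\dim(U:y_1)=\sum_{i\ge1}a_i$. If
$a_0<P_{n-1}(r)$, then (c) gives $\dim U<P_n(r)$. This is (b). For (a), if
$a_0\le P_{n-1}(r)$ we sum (c) over $i\ge1$. Otherwise
$\dim(U:y_1)<P_n(r)-P_{n-1}(r)=P_n(r-1)$.

Part (d) follows from (a), because $U\subset US^i:g_i$. For (e), apply \eqref{eq:slice} to
$US^q$. For $i<q$ the space $US^q:g_i$ contains $Uy_{q+1}^{q-i}$, whose restriction to
$Y_{i+1}$ has dimension $\dim U|_Y$.
\end{proof}

\section{Proof of Theorem \ref{thm:deg}}\label{sec:deg}

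Throughout, $\delta$ is small and $k$ is large as in Theorem \ref{thm:deg}. So we may
replace $dk^m/m!$ by $P_m(k)$ in the definition of roundness, at the cost of a constant
factor in $\delta$. For $m\ge1$ and $k/4\le r\le2k$, a factor $1+O_n(\delta)$ in $P_m(r)$
can be exchanged for a shift of $r$ by $O_n(\delta)k$, and conversely. Such shifts are
rounded to integers.

\begin{lem}\label{lem:inner}
If $U$ is $(k,\delta)$-round and $0\le i\le k/2$, then
\[
\dim(U:g_i)=(1+O_n(\delta))P_n(k-i),\qquad
\dim(U:g_i)|_{Y_{i+1}}=(1+O_n(\delta))P_{n-1}(k-i).
\]
\end{lem}

\begin{lem}\label{lem:drop}
Let $0<\theta\le1/4$, and allow the thresholds for $\delta$ and $k$ to depend on $\theta$.
If $U$ is $(k,\delta)$-round and $j\ge\theta k$, then
$\deg(U:g_j)\le k-j+O_{n,\theta}(\delta)k$.
\end{lem}

\begin{lem}\label{lem:indep}
Let $U$ be $(k,\delta)$-round, and let $j\le k$ be a multiple of $q$. If $g$ and $g'$ are
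each a product of $j$ generic forms, then $e(U:g,U:g')\le C\delta P_n(k)$.
\end{lem}

\begin{lem}\label{lem:sum}
Let $j\ge1$ and $r>nj+d^2$. Suppose that $\dim(E:g_i)\ge P_n(r-i)$ for $0\le i\le nj$. If
$g^{(0)},\dots,g^{(n)}$ are each a product of $j$ generic forms, all of these forms being
jointly generic, then
\[
\dim\big(g^{(0)}E+\dots+g^{(n)}E\big)\ge P_n(r+j).
\]
\end{lem}

\subsection{Proof of the reduction}

\begin{proof}[Proof of Theorem \ref{thm:deg}]
Let $j$ be the largest multiple of $q$ with $j\le k/(2n+2)$. Take generic products
$g,g^{(0)},\dots,g^{(n)}$ of $j$ forms each, and put
\[
E=U:g,\qquad W=g^{(0)}E+\dots+g^{(n)}E .
\]
By Lemma \ref{lem:drop} with $\theta=1/(4n+4)$, we have
$\deg W\le\deg E+j\le(1+C\delta)k$. Since $(n+1)j\le k/2$, Lemma \ref{lem:inner} shows that
$E$ satisfies the hypothesis of Lemma \ref{lem:sum} with $r=k-j-C\delta k$. So
$\dim W\ge(1-C\delta)P_n(k)$. By Lemma \ref{lem:indep},
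\[
e(W,U)\le\sum_{a=0}^ne(g^{(a)}E,U)=\sum_{a=0}^ne(U:g,U:g^{(a)})\le C\delta P_n(k).
\]
Thus $U'=U\cap W$ has dimension at least $(1-C\delta)\dim U$ and degree at most
$(1+C\delta)k$. Regarding $U'$ again as a subspace of $\K$, let $D$ be the least divisor
with $U'\subset\LL(D)$. Then $D\cdot B^{n-1}=d\deg U'$.
\end{proof}

\subsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:inner}]
For $n=1$ this follows from Lemma \ref{lem:points} and \eqref{eq:slice}. Let $n\ge2$. By
Lemma \ref{lem:green}(e), $\dim U|_Y\le P_{n-1}(k+C\delta k)$. Part (c) then gives the
upper bound for the restrictions. Inserting it in \eqref{eq:slice} gives the lower bound
for $\dim(U:g_i)$. Part (b) turns this into the lower bound for the restrictions, and part
(a) gives the upper bound for $\dim(U:g_i)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drop}]
We use induction on $n$, and let $C$ depend on $\theta$.

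\emph{The case $n=1$.} It suffices to show that $\deg U\le(1+C\delta)k$. Removing the fixed
divisor, we may assume that $U\subset H^0(M)$ is base point free. Put $A=\frac q2B$ and
$v=\deg A\ge4d^2$. The genus $\gamma$ of $X$ is at most $d^2/2\le v/8$. By Castelnuovo's
theorem, $S^i=H^0(iB)$ for $i\ge d$; see \cite{GLP}. Thus $V=S^{q/2}=H^0(A)$ has dimension
$v+1-\gamma$, and $V^2=H^0(2A)$.

We use Hopf's lemma \cite[Chapter III]{ACGH}: the span of the image of a bilinear map
without zero divisors, on nonzero complex spaces $V$ and $T$, has dimension at least
$\dim V+\dim T-1$. First, it gives $\dim UV-\dim U\ge v-\gamma$.

Next let $\mathcal E$ be the kernel of $U\otimes\mathcal O_X\to M$. For $i=1,2$ we have
$H^1(iA)=0$, so
\[
T_i:=H^0(M+iA)/UV^i=H^1(\mathcal E(iA)),\qquad T_i^*=H^0(\mathcal E^*(K_X-iA)).
\]
Suppose that $T_2\ne0$. Multiplication $V\times T_2^*\to T_1^*$ has no zero divisors, so
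$\dim T_1-\dim T_2\ge v-\gamma$. By Riemann-Roch,
\[
\dim UV^2-\dim UV=v+\dim T_1-\dim T_2\ge2v-\gamma .
\]
Hence $\partial U\ge3v-2\gamma>2(1+\delta)v$, which contradicts roundness. So $T_2=0$, and
\[
\deg M+2v+1-\gamma=\dim UV^2\le\dim U+2(1+\delta)v .
\]
Therefore $d\deg U=\deg M\le\dim U+v\le(1+C\delta)dk$.

\emph{The case $n\ge2$.} Put $h=\lfloor\theta k/2\rfloor$ and
$V_i=(U:g_i)|_{Y_{i+1}}$. Apply \eqref{eq:slice} to $U$ and to $US^q$. Since $US^q:g_i$
contains $(U:g_i)S^q$, we get
\[
\partial U\ge\partial(U:g_h)+\sum_{i<h}\partial V_i .
\]
By Lemmas \ref{lem:green}(e) and \ref{lem:inner},
$\partial(U:g_h)\ge(1-C\delta)qP_{n-1}(k-h)$. Hence
\[
\sum_{i<h}\partial V_i\le q\big(P_{n-1}(k)-P_{n-1}(k-h)\big)+C\delta qP_{n-1}(k)
\le(1+C\delta)\,q\sum_{i<h}P_{n-2}(k-i).
\]
So $\partial V_i\le(1+C\delta)qP_{n-2}(k-i)$ for some $i<h$. By Lemma \ref{lem:inner},
this $V_i$ is $(k-i,C\delta)$-round on $Y_{i+1}$.

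Let $g'$ be a product of $j-i\ge\theta k/2$ further generic forms. By induction, with
$\theta/2$ in place of $\theta$, we have $\deg(V_i:g')\le k-j+C\delta k$. The section
$Y_{i+1}$ is generic for $U:g_ig'$, and $(U:g_ig')|_{Y_{i+1}}\subset V_i:g'$. So
$\deg(U:g_ig')\le k-j+C\delta k$. As $g_ig'$ is a generic product of $j$ forms, this proves
the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:indep}]
First let $j=q$, and put $U^+=US^q:g$, which contains $U$. By Lemmas \ref{lem:green}(e) and
\ref{lem:inner},
\[
\dim U^+-\dim U\le\partial U-q\dim U|_Y\le C\delta qP_{n-1}(k).
\]
Both $U:g$ and $U:g'$ lie in $U^+:g'=US^q:gg'$. The codimension of $U:g'$ in this space is
at most $\dim U^+-\dim U$. So $e(U:g,U:g')\le C\delta qP_{n-1}(k)$.

Dividing two spaces by the same section does not increase $e$. For general $j$ we can
therefore exchange the factors of $g$ for those of $g'$ in $j/q$ blocks. The total cost is
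at most $C\delta jP_{n-1}(k)\le C\delta P_n(k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Let $W$ be the sum. Write $g^{(0)}=g_j$ and $V_i=(E:g_i)|_{Y_{i+1}}$. The space $W:g_j$
contains $E$. For $i<j$, the space $(W:g_i)|_{Y_{i+1}}$ contains
$W_i=\sum_{a\ge1}g^{(a)}V_i$. We claim that $\dim W_i\ge P_{n-1}(r-i+j)$. Given this,
\eqref{eq:slice} yields
\[
\dim W\ge P_n(r)+\sum_{i<j}P_{n-1}(r-i+j)=P_n(r+j).
\]
If $n=1$, then $\dim V_i=d$ by Lemma \ref{lem:green}(b), and $g^{(1)}$ has no zero on
$Y_{i+1}$. This proves the claim. If $n\ge2$, let $g'$ be a product of $l\le(n-1)j$ further
generic forms. Then $V_i:g'$ contains $(E:g_ig')|_{Y_{i+1}}$, which has dimension at least
$P_{n-1}(r-i-l)$ by Lemma \ref{lem:green}(b). Also $r-i>(n-1)j+d^2$. So the claim follows
by induction on $n$.
\end{proof}

\section{Proof of Proposition \ref{prop:div}}\label{sec:div}

On a curve a class is determined by its volume, so let $n\ge2$. Fix an ample class $\mu$
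with $\mu^n=1$. A class $\theta$ is \emph{primitive} if $\theta\cdot\mu^{n-1}=0$. By the
Hodge index theorem, the form $\theta\cdot\eta\cdot\mu^{n-2}$ is nondegenerate, and
$Q(\theta)=-\theta^2\cdot\mu^{n-2}$ is positive definite on primitive classes. The first
lemma is a variant of the method of inner parallel bodies, as in the proof of Diskant's
inequality in \cite{BFJ}.

\begin{lem}\label{lem:pyr}
Let $\theta$ be primitive, and suppose that
$|\theta\cdot\mu^{n-2}\cdot F|\le t\,\mu^{n-1}\cdot F$ for every prime divisor $F$. Then
both classes $2^nt\mu\pm\theta$ are psef.
\end{lem}

\begin{proof}
If $\theta\ne0$, neither $\theta$ nor $-\theta$ is psef. After scaling $\theta$ and $t$,
and possibly changing the sign of $\theta$, we may assume that $\mu\pm\theta$ are psef and
that $\mu+\theta$ is not big. We must show that $t\ge2^{-n}$, and may assume $t<1$.

The classes $\xi_u=\mu-u(\mu-\theta)$ are big for $0\le u<1/2$, and $\vol\xi_{1/2}=0$. For
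a prime divisor $F$, inequality \eqref{eq:tangent} on $F$ gives
\[
\vol_F(\xi_u|_F)\le(1-u+ut)^{n-1}\mu^{n-1}\cdot F .
\]
The class $\mu-\theta$ is a limit of effective classes, and $\mu^{n-1}\cdot(\mu-\theta)=1$.
So \eqref{eq:deriv} gives $-\frac d{du}\vol\xi_u\le n(1-u+ut)^{n-1}$. Integrating over
$[0,1/2]$,
\[
1\le\frac{1-\big(\frac{1+t}2\big)^n}{1-t}.
\]
Hence $t\ge(\frac{1+t}2)^n\ge2^{-n}$.
\end{proof}

Let $\|\eta\|$ be the infimum of $\mu^{n-1}\cdot(D_1+D_2)$ over all ways of writing
$\eta\equiv D_1-D_2$ with effective $\R$-divisors $D_1,D_2$.

\begin{lem}\label{lem:hodge}
If $\eta$ is primitive, then $\|\eta\|^2\le2^{n+2}Q(\eta)$.
\end{lem}

\begin{proof}
By the Hahn-Banach theorem, $\|\eta\|=c(\eta)$ for a linear form $c$ with
$|c(F)|\le\mu^{n-1}\cdot F$ for all prime $F$. Put
$c'(\xi)=c(\xi)-c(\mu)\,\mu^{n-1}\cdot\xi$. Then $c'(\mu)=0$, and
$|c'(\xi)|\le2\mu^{n-1}\cdot\xi$ for psef $\xi$. Write
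$c'(\xi)=\theta\cdot\mu^{n-2}\cdot\xi$, so that $\theta$ is primitive. By Lemma
\ref{lem:pyr}, $2^{n+1}\mu+\theta$ is psef. Hence
$Q(\theta)=-c'(2^{n+1}\mu+\theta)\le2^{n+2}$. By Cauchy-Schwarz,
$\|\eta\|^2=c'(\eta)^2\le Q(\theta)Q(\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:div}]
By Fujita approximation \cite[Section 11.4]{Laz}, on a higher model there are ample classes
of equal volume at least $1-\delta$ that lie below the pullbacks of $\alpha$ and $\beta$ in
the psef order. Pushing a class forward preserves this order and does not decrease its
volume. So, after rescaling and enlarging $\delta$ by a constant factor, we may assume that
$\alpha$ and $\beta$ are ample.

Put $\eta=\beta-\alpha$ and $v(s)=((\alpha+s\eta)^n)^{1/n}$. This is concave on $[0,1]$,
with $v(0)=v(1)=1$ and $v(1/2)\le1+\delta$. So $1\le v\le1+2\delta$, and
$|v'|\le8\delta$ on $[1/4,3/4]$. Choose $s\in[1/4,3/4]$ with $-v''(s)\le32\delta$, and let
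$\mu=(\alpha+s\eta)/v(s)$. Then $\eta_0=\eta-v'(s)\mu$ is primitive, and
$v''(s)=-(n-1)Q(\eta_0)/v(s)$. Lemma \ref{lem:hodge} gives $\|\eta\|\le C\sqrt\delta$.

Write $\eta\equiv D_1-D_2$, with $D_1,D_2$ effective and without common components, and
with $\mu^{n-1}\cdot(D_1+D_2)\le C\sqrt\delta$. Let
$\Gamma=\alpha-D_2\equiv\beta-D_1$. For $0\le u\le1$ we have
$\alpha-uD_2\equiv\alpha+u\eta-uD_1$. If $F$ is a component of $D_2$, then $D_1|_F$ is
effective, so
\[
\vol_F((\alpha-uD_2)|_F)\le(\alpha+u\eta)^{n-1}\cdot F\le C\mu^{n-1}\cdot F .
\]
The last step holds because $4v(s)\mu-(\alpha+u\eta)$ is nef. Integrating \eqref{eq:deriv}
in $u$ gives $\vol\Gamma\ge1-C\mu^{n-1}\cdot D_2\ge1-C\sqrt\delta$.
\end{proof}

\section{Proofs of Theorems \ref{thm:iso} and \ref{thm:BM}}\label{sec:iso}

\subsection{Round spaces}

\begin{prop}\label{prop:round}
In the setting of Theorem \ref{thm:deg}, let $k\ge k_0(X,B,q,\delta)$, and let $U$ be
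$(k,\delta)$-round. Then there are a divisor $D$ on $X$ and $\phi\in\K^*$ with
\[
\Delta(U,\LL(D))\le C\delta\dim U\qquad\text{and}\qquad
\Delta(U,\phi\LL(kB))\le C\sqrt\delta\dim U .
\]
\end{prop}

\begin{proof}
It suffices to prove the bounds along a subsequence of any sequence of $(k,\delta)$-round
spaces $U_k$ with $k\to\infty$. Let $D_k$ be given by Theorem \ref{thm:deg}. The classes
$D_k/k$ are psef and of bounded degree. So we may assume that they converge to a class
$\xi$ with $\xi\cdot B^{n-1}\le(1+C\delta)d$.

Let $A$ be a $\Q$-divisor with $A-\xi$ ample. By Lemma \ref{lem:eff}, $\LL(kA)$ contains a
translate of $\LL(D_k)$ for large $k$. Letting $A\to\xi$ and using \eqref{eq:tangent}, we
get
\[
(1-C\delta)d\le\limsup n!\,k^{-n}\dim\LL(D_k)\le\vol\xi\le(1+C\delta)d .
\]
This proves the first bound.

Normalize $\xi$ and $B$ to volume $1$. By \eqref{eq:tangent}, they satisfy the hypothesis
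of Proposition \ref{prop:div} with $C\delta$ in place of $\delta$. Shrinking and perturbing
the resulting class, we find a $\Q$-divisor $\Gamma$ such that $\xi-\Gamma$ and $B-\Gamma$
are big and $\vol\Gamma\ge(1-C\sqrt\delta)d$. By Lemma \ref{lem:eff}, both $\LL(D_k)$ and
$\LL(kB)$ contain a translate of $\LL(k\Gamma)$ for large $k$. The second bound follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iso}}

Following Ruzsa \cite{Ruz}, we pass from one multiplication to many by Pl\"unnecke's
inequality. Its linear version is in \cite{Lec}, and we recall the proof of Petridis
\cite{Pet}.

\begin{lem}\label{lem:plu}
If $U\neq0$ and $\dim UR\le\kappa\dim U$, then some nonzero $U_0\subset U$ satisfies
$\dim U_0R^i\le\kappa^i\dim U_0$ for all $i$.
\end{lem}

\begin{proof}
Choose $U_0$ to minimize $\kappa_0=\dim U_0R/\dim U_0$. It suffices to show that
$\dim U_0RT\le\kappa_0\dim U_0T$ for every subspace $T$, and we use induction on $\dim T$.
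Let $T'=T+\C t$ and $U_1=U_0\cap t^{-1}U_0T$. Then $tU_1R\subset U_0RT\cap tU_0R$, so
\begin{align*}
\dim U_0RT'&\le\dim U_0RT+\dim U_0R-\dim U_1R\\
&\le\kappa_0(\dim U_0T+\dim U_0-\dim U_1)=\kappa_0\dim U_0T' .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
Apply Lemma \ref{lem:approx} to $K(k)=R^k$ with $\eps=\delta$, to obtain $B$ and $j$. Put
$S=\LL(B)$, $d=B^n$ and $k'=\lfloor k/j\rfloor$. Choose an even $q\ge8d$ such that $R^{jq}$
contains a translate of $S^q$.

For large $k$, $\dim R^k$ is a polynomial in $k$ of degree $n$. So the hypothesis gives
$\dim UR\le(1+(1+\delta+o(1))n/k)\dim U$. By Lemma \ref{lem:plu} with $i=jq$, some nonzero
$U_0\subset U$ has
\begin{equation}\label{eq:U0}
\partial U_0\le(1+2\delta)\frac{nq}{k'}\dim U_0 .
\end{equation}
Let $r\ge1$ satisfy $P_n(r)\le\dim U_0<P_n(r+1)$. By Lemma \ref{lem:green}(b) and (e),
$\partial U_0\ge qP_{n-1}(r)$. Hence $P_{n-1}(r)/P_n(r+1)\le(1+2\delta)n/k'$. The left side
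is positive and asymptotic to $n/r$, so $r\ge(1-3\delta)k'$ for large $k$.

On the other hand, $\dim U_0\le\dim U\le(1+C\delta)dk'^n/n!$. So $U_0$ has codimension at
most $C\delta\dim U$ in $U$, and by \eqref{eq:U0} it is $(k',C\delta)$-round. Proposition
\ref{prop:round} applies to $U_0$. It remains to note that $R^k$ contains a translate of
$\LL(k'B)$ of codimension at most $C\delta\dim U$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mac}]
Run the same argument on $X=\mathbb P^n$, with $B$ a hyperplane, $R=S$, $j=1$ and $q=8$.
Theorem \ref{thm:deg}, applied to $U_0$, gives a subspace of $U$ of codimension at most
$C\delta\dim U$ and degree at most $(1+C\delta)k$. Its fixed divisor has degree at least
$m-(1+C\delta)k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:BM}}

\begin{proof}[Proof of Theorem \ref{thm:BM}]
Apply Lemma \ref{lem:approx} with a small $\eps$, to obtain $B$ and $j$. Put $S=\LL(B)$,
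$d=B^n$ and $q=8d$. Let $r(V)=(n!\dim V/d)^{1/n}$. By Lemma \ref{lem:green}(d), for
$V\ne0$ and all $i$,
\begin{equation}\label{eq:radius}
r(VS^i)\ge r(V)+i-O_{n,d}(1).
\end{equation}
For large $k$, the space $K^\lambda(k)$ contains a translate of $S^l$, where
$l=\lfloor\lfloor\lambda k\rfloor/j\rfloor$. So \eqref{eq:radius} gives
$|K^\lambda U|^{1/n}\ge|U|^{1/n}+\lambda((1-\eps)|K|)^{1/n}$. Letting $\eps\to0$ proves the
inequality.

For the stability statement, take $\eps=\delta/2$ and write $V=U(k)$. For almost all $k$,
\begin{equation}\label{eq:grow}
r(VS^l)\le r(V)+(1+2\delta)l\qquad\text{and}\qquad l\le3r(V).
\end{equation}
By averaging, there is a multiple $i$ of $q$, with $0\le i\le l-q$, such that $W=VS^i$
satisfies $r(WS^q)\le r(W)+(1+3\delta)q$. So $W$ is $(m,C\delta)$-round, where
$m=\lfloor r(W)\rfloor$. Applying \eqref{eq:radius} to $V$ and to $W$, and using
\eqref{eq:grow}, we get $m-i=(1+O_n(\delta))r(V)$. In particular $\dim W\le C\dim V$. By
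Proposition \ref{prop:round}, there is $\phi_k$ with
$e(W,\phi_k\LL(mB))\le C\sqrt\delta\dim V$.

Choose nonzero $g,g'\in S^i$ such that $\dv g+iB$ and $\dv g'+iB$ have no common component.
Then
\[
gV\subset W,\qquad g'V\subset W,\qquad g^{-1}\LL(mB)\cap g'^{-1}\LL(mB)=\LL((m-i)B).
\]
Hence $e(V,\phi_k\LL((m-i)B))\le C\sqrt\delta\dim V$. The two dimensions agree up to a
factor $1+O_n(\delta)$, so the same bound holds for $\Delta$. Finally, $\LL((m-i)B)$ is
within $C\delta\dim V$ of a translate of $\LL(\lfloor\lfloor\rho k\rfloor/j\rfloor B)$, and
the latter is within $C\delta\dim V$ of a translate of $K^\rho(k)$.
\end{proof}

\section{Theorem \ref{thm:BBL}: structure of the proof}\label{sec:over2}

The transport between heights and the joining of overlapping blocks come from
\cite{FHT25}. Treating a block of levels as one set in dimension $n+1$ is also the approach
of \cite{MR}.

\begin{enumerate}
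\item The masses of the dyadic blocks of levels of $\ell$ decay geometrically.
\item Matching the heights of $\ell$ and $g$ by mass shows that matched heights are close,
and bounds the deficit of every truncation.
\item A truncation is a linear set in $\K(z)$. Theorem \ref{thm:BM} in dimension $n+1$
gives a translation in $\K(z)$, and its lowest order term gives one in $\K$.
\item Consecutive translations nearly agree on a common level. By the next lemma they
nearly agree on all larger level sets, and the errors can be summed.
\end{enumerate}

\section{Proof of Theorem \ref{thm:BBL}}\label{sec:BBL}

\subsection{Preliminary results for the proof of Theorem \ref{thm:BBL}}

\begin{lem}\label{lem:trans}
Let $K\subset L$ be convex bodies, let $\rho>0$, and let $\phi$ be a sequence in $\K^*$.
Then
\[
\frac{\Delta(L^\rho,\phi L^\rho)}{|L^\rho|}\le C\,\frac{\Delta(K^\rho,\phi K^\rho)}{|K^\rho|}.
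\]
\end{lem}

\begin{proof}
Let $\eps>\Delta(K^\rho,\phi K^\rho)/|K^\rho|$. We may assume that $\eps<1/100$. Apply
Lemma \ref{lem:approx} to $K$ and $\eps$. Put $l=\lfloor\lfloor\rho k\rfloor/j\rfloor$,
$V=\LL(lB)$ and $m=\lfloor1/(3\eps)\rfloor$. For almost all $k$ we have
$e(V,\phi_kV)\le2\eps\dim V$, and so $e(V,\phi_k^mV)<\dim V$. Thus $\phi_k^m$ is a ratio of
two elements of $V$. If $Z$ is the divisor of poles of $\phi_k$, it follows that $lB-mZ$ is
psef.

Put $l'=\lceil2l/m\rceil$. The classes $(l'B-Z)/k$ stay in a compact set of big classes.
By Lemma \ref{lem:eff}, there is a nonzero $w\in\LL(l'B-Z)$. Both $w$ and $\phi_kw$ lie in
$\LL(l'B)$. After multiplying $w$ by a rational function, we may assume that both lie in
$K(jl')\subset L(jl')$. Then
\[
L^\rho(k)\cap\phi_kL^\rho(k)\supset\phi_kw\,L(\lfloor\rho k\rfloor-jl').
\]
Hence $|L^\rho\cap\phi L^\rho|\ge(1-2/m)^n|L^\rho|\ge(1-C\eps)|L^\rho|$.
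\end{proof}

We also use the following bound for power means, which is \cite[Lemma 12.6]{FHT25} in
dimension $n+1$. For $N>n$, $\lambda\in(0,1/2]$ and $x,y>0$,
\begin{equation}\label{eq:means}
\frac{M_{\lambda,1/(n+1)}(x,y)}{M_{\lambda,1/(N+1)}(x,y)}
\ge1+c_{n,N}\,\lambda\min\{1,\log^2(x/y)\},\qquad c_{n,N}>0 .
\end{equation}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{thm:BBL}]
Decreasing $p$ preserves the hypotheses, so let $p=-1/N$ with $N>n$. From now on $C$, and
the constants implied by $\asymp$, may depend on $N$. Rescaling the heights, we assume that
$\int\ell=1$. We may also assume that $\delta/\lambda$ is small. Put
\[
A_s=L_{s^{-N}},\qquad E_s=G_{s^{-N}},\qquad F_s=H_{s^{-N}},\qquad d\nu=Ns^{-N-1}ds .
\]
These families increase with $s$, and $A_s^\lambda E_t\subset F_{\lambda s+(1-\lambda)t}$.
Write
\[
\alpha(s)=|A_s|,\qquad\beta(s)=(1-\lambda)^{-n}|E_s|,\qquad\gamma(s)=|F_s| .
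\]
Then $\int\alpha\,d\nu=\int\beta\,d\nu=1$ and $\int\gamma\,d\nu\le1+\delta$. Being
monotone, all three functions are finite. For a sequence $\phi$ put
\[
I_s(\phi)=(1-\lambda)^{-n}|E_s\cap\phi A_s^{1-\lambda}|,\qquad
D_s(\phi)=\alpha(s)+\beta(s)-2I_s(\phi).
\]
We must find $\phi$ with $\int D_s(\phi)\,d\nu\le C\sqrt{\delta/\lambda}$.

\medskip\noindent\emph{Step 1: the blocks.}
Let $s_0\ge0$ be such that $A_s$ is a convex body exactly for $s>s_0$. We have
$A_s(k)A_t(k)\subset A_{(s+t)/2}(2k)$. So Theorem \ref{thm:BM} shows that the monotone
function $\alpha^{1/n}$ is midpoint concave, hence concave, on $(s_0,\infty)$. As
$\alpha$ is $\nu$-integrable and $N>n$, it follows that $s_0>0$. Also
$\alpha(s')\le(2s'/s)^n\alpha(s)$ for $s'\ge s\ge2s_0$. For $j\ge1$ put
\[
r_j=2^js_0,\qquad m_j=\alpha(r_j)r_j^{-N},\qquad\eps_j=\sqrt{\delta/(\lambda m_j)} .
\]
Then $m_{j+1}\asymp m_j\asymp\int_{r_j}^{r_{j+1}}\alpha\,d\nu$, and
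$m_j\le C2^{-(N-n)(j-i)}m_i$ for $j\ge i$. Consequently
\begin{equation}\label{eq:geom}
m_1\asymp1,\qquad\sum_{j\ge i}m_j\le Cm_i,\qquad\sum_j\sqrt{m_j}\le C .
\end{equation}
Fix a small constant $\eps_0=\eps_0(n,N)$, and let $J$ be the largest index such that
$\eps_j\le\eps_0$ for all $1\le j\le J$. Then $J\ge3$ and
\begin{equation}\label{eq:tail}
\int_{r_J}^\infty\alpha\,d\nu\le Cm_{J+1}\le C\delta/\lambda .
\end{equation}

\medskip\noindent\emph{Step 2: transport of heights.}
For $m\in(0,1)$ define $s(m)$ and $t(m)$ by
$\int_0^{s(m)}\alpha\,d\nu=\int_0^{t(m)}\beta\,d\nu=m$. These functions are increasing and
locally Lipschitz. Put $u=\lambda s+(1-\lambda)t$, $\sigma=s^{N+1}$ and $\tau=t^{N+1}$.
Almost everywhere,
\[
Nu'=M_{\lambda,1}\big(\sigma/\alpha(s),\tau/\beta(t)\big),\qquad
u^{N+1}=M_{\lambda,1/(N+1)}(\sigma,\tau).
\]
By Theorem \ref{thm:BM}, $\gamma(u)\ge M_{\lambda,1/n}(\alpha(s),\beta(t))$. H\"older's
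inequality and \eqref{eq:means} then give
\[
\gamma(u)Nu^{-N-1}u'\ge\frac{M_{\lambda,1/(n+1)}(\sigma,\tau)}{M_{\lambda,1/(N+1)}(\sigma,\tau)}
\ge1+c_{n,N}\,\lambda\min\{1,\log^2(\sigma/\tau)\}.
\]
So the measure $\gamma\,d\nu$ exceeds the image of $dm$ under $u$ by a nonnegative measure
of mass at most $\delta$. (This proves the Borell-Brascamp-Lieb inequality
$\int h\ge\int\ell$ in our setting.) Moreover
\begin{equation}\label{eq:heights}
\int_0^1\min\{1,\log^2(\sigma/\tau)\}\,dm\le C\delta/\lambda .
\end{equation}

Fix $1\le j\le J$. The set of $m$ with $s(m)\in[2r_j,4r_j]$ has measure $\asymp m_j$. By
\eqref{eq:heights}, it contains a point $\bar m$ at which $a=s(\bar m)$ and $b=t(\bar m)$
satisfy $|a-b|\le C\eps_ja\le a/2$. Put
\[
c=\lambda a+(1-\lambda)b,\qquad
x=\int_0^a\alpha\,ds=\frac1N\int_0^{\bar m}\sigma\,dm,\qquad
y=\int_0^b\beta\,ds=\frac1N\int_0^{\bar m}\tau\,dm .
\]
We have $x\asymp r_j\alpha(r_j)$, and so $(2a)^{N+1}\delta\le C\lambda\eps_j^2x$. Now
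$|\sigma-\tau|\le\min\{1,|\log(\sigma/\tau)|\}\max\{\sigma,\tau\}$, and
$\max\{\sigma,\tau\}\le(2a)^{N+1}$ on $(0,\bar m)$. So Cauchy-Schwarz and
\eqref{eq:heights} give $|x-y|\le C\eps_j\sqrt{x(x+y)}$. Hence
\begin{equation}\label{eq:xy}
|x-y|\le C\eps_jx .
\end{equation}
By Minkowski's inequality in $L^{N+1}(0,\bar m)$,
\[
\frac1N\int_0^{\bar m}u^{N+1}dm\le M_{\lambda,1/(N+1)}(x,y)\le M_{\lambda,1/(n+1)}(x,y).
\]
Integrating the function $s^{N+1}/N$ against $\gamma\,d\nu$ over $(0,c)$, we obtain
\begin{equation}\label{eq:trunc}
\int_0^c\gamma\,ds\le\frac1N\int_0^{\bar m}u^{N+1}dm+\frac{c^{N+1}\delta}N
\le M_{\lambda,1/(n+1)}(x,y)+C\lambda\eps_j^2x .
\end{equation}

\medskip\noindent\emph{Step 3: one translation for each block.}
We claim that for $1\le j\le J$ there is a sequence $\phi^{(j)}$ with
\begin{equation}\label{eq:block}
\int_0^{r_j}D_s(\phi^{(j)})\,ds\le C\eps_jr_j\alpha(r_j).
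\end{equation}
Let $k'=\lfloor\lambda k\rfloor$ and $k''=\lfloor(1-\lambda)k\rfloor$. In the field
$\K(z)$, of dimension $n+1$, define $\tilde A(0)=\C$ and
\[
\tilde A(k)=\bigoplus_{0<i\le ak}z^iA_{i/k}(k),\qquad
\tilde E(k)=\bigoplus_{0<i\le bk''}z^iE_{i/k''}(k).
\]
The $p$-concavity of $\ell$ gives $\tilde A(k)\tilde A(l)\subset\tilde A(k+l)$. The other
two conditions for a convex body are inherited from $A_a$ and from any $A_s$ with
$s_0<s<a$. Riemann sums of monotone functions give
\[
|\tilde A|=(n+1)x,\qquad|\tilde E|=(n+1)(1-\lambda)^{n+1}y .
\]
The product of $A_{i/k'}(k')$ and $E_{l/k''}(k)$ lies in $F_w(k)$, where
\[
w=\lambda i/k'+(1-\lambda)l/k''=(i+l)/k+O(1/k).
\]
Hence $|\tilde A^\lambda\tilde E|\le(n+1)\int_0^c\gamma\,ds$.

Put $\rho=(1-\lambda)(y/x)^{1/(n+1)}$, so that $|\tilde E|=\rho^{n+1}|\tilde A|$. By
\eqref{eq:xy}, $|\rho-(1-\lambda)|\le C\eps_j$, and in particular $\rho\ge1/4$. By
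\eqref{eq:trunc},
$|\tilde A^\lambda\tilde E|\le(\rho+\lambda+C\lambda\eps_j^2)^{n+1}|\tilde A|$. So Theorem
\ref{thm:BM} applies. Of two distinct dilates of a convex body, the larger contains a
translate of the smaller for large $k$. We may therefore replace $\rho$ by $1-\lambda$ in
its conclusion, and we obtain a sequence $\Phi$ in $\K(z)^*$ with
\[
|\tilde E\cap\Phi\tilde A^{1-\lambda}|\ge(n+1)(1-\lambda)^{n+1}(1-C\eps_j)x .
\]

Replace each element of $\K(z)$ by its term of lowest order in $z$. This operation is
multiplicative, preserves the dimension of subspaces, and fixes the graded spaces
$\tilde E(k)$ and $\tilde A(k'')$. So we may assume that $\Phi_k=\phi_kz^{l_k}$ with
$\phi_k\in\K^*$. The intersection is then the direct sum over $i$ of the spaces
\[
z^i\big(E_{i/k''}(k)\cap\phi_kA_{(i-l_k)/k''}(k'')\big),\qquad
0<i\le bk'',\quad0<i-l_k\le ak''.
\]
Both families increase, so we may raise both indices to $\max\{i,i-l_k\}/k''$. This gives
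\[
\int_0^{\max\{a,b\}}I_s(\phi)\,ds\ge(1-C\eps_j)x .
\]
Since $I_s\le\alpha(s)$, the interval between $a$ and $b$ contributes at most
$|a-b|\alpha(2a)\le C\eps_jx$. Together with \eqref{eq:xy}, we get
\[
\int_0^{\min\{a,b\}}D_s(\phi)\,ds\le x+y-2(1-C\eps_j)x\le C\eps_jx .
\]
As $\min\{a,b\}\ge r_j$, this proves \eqref{eq:block}.

\medskip\noindent\emph{Step 4: joining the blocks.}
Let $2\le i<J$. By \eqref{eq:block} for $i$ and $i+1$, some $s\in[r_{i-1},r_i]$ satisfies
\[
\Delta\big(\phi^{(i)}A_s^{1-\lambda},\phi^{(i+1)}A_s^{1-\lambda}\big)\le C\eps_i\alpha(s).
\]
By Lemma \ref{lem:trans}, the same bound holds for every $s\ge r_i$. Take
$\phi=\phi^{(2)}$. For $3\le j\le J$ and $s\in[r_{j-1},r_j]$, the triangle inequality gives
\[
D_s(\phi)\le D_s(\phi^{(j)})+C\alpha(s)\sum_{i=2}^{j-1}\eps_i .
\]
On this interval $d\nu\asymp r_j^{-N-1}ds$, and the same holds on $[s_0,r_2]$ with $j=2$.
So \eqref{eq:block} and \eqref{eq:geom} give
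\[
\int_{s_0}^{r_J}D_s(\phi)\,d\nu\le C\sum_{j=2}^Jm_j\sum_{i=2}^j\eps_i
\le C\sum_{i=2}^J\eps_im_i=C\sqrt{\frac\delta\lambda}\sum_{i=2}^J\sqrt{m_i}
\le C\sqrt{\frac\delta\lambda}.
\]
Finally, $\alpha$ and $\beta$ have the same integral, $\alpha$ vanishes on $(0,s_0]$, and
$0\le\alpha(s)-I_s(\phi)\le\min\{D_s(\phi),\alpha(s)\}$. Using \eqref{eq:tail}, we conclude
that
\begin{align*}
\int_0^\infty D_s(\phi)\,d\nu&=2\int_{s_0}^\infty\big(\alpha(s)-I_s(\phi)\big)\,d\nu\\
&\le2\int_{s_0}^{r_J}D_s(\phi)\,d\nu+2\int_{r_J}^\infty\alpha\,d\nu
\le C\sqrt{\frac\delta\lambda}.\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{ACGH85}

\bibitem[ACGH85]{ACGH} E. Arbarello, M. Cornalba, P. Griffiths, and J. Harris.
\emph{Geometry of Algebraic Curves I}. Springer, 1985.

\bibitem[BCZ18]{BCZ} C. Bachoc, A. Couvreur, and G. Z\'emor.
Towards a function field version of Freiman's theorem.
\emph{Algebr. Comb.}, 1:501--521, 2018.

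\bibitem[BEKR23]{BEKR} B. Barber, J. Erde, P. Keevash, and A. Roberts.
Isoperimetric stability in lattices.
\emph{Proc. Amer. Math. Soc.}, 151:5021--5029, 2023.

\bibitem[BFJ09]{BFJ} S. Boucksom, C. Favre, and M. Jonsson.
Differentiability of volumes of divisors and a problem of Teissier.
\emph{J. Algebraic Geom.}, 18:279--308, 2009.

\bibitem[BGM94]{BGM} A. Bigatti, A. V. Geramita, and J. Migliore.
Geometric consequences of extremal behavior in a theorem of Macaulay.
\emph{Trans. Amer. Math. Soc.}, 346:203--235, 1994.

\bibitem[BJ17]{BJ} M. Barchiesi and V. Julin.
Robustness of the Gaussian concentration inequality and the Brunn-Minkowski inequality.
\emph{Calc. Var. Partial Differential Equations}, 56, 2017.

\bibitem[CM15]{CM} L. Chiantini and J. Migliore.
Almost maximal growth of the Hilbert function.
\emph{J. Algebra}, 431:38--77, 2015.

\bibitem[FMP10]{FMP} A. Figalli, F. Maggi, and A. Pratelli.
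A mass transportation approach to quantitative isoperimetric inequalities.
\emph{Invent. Math.}, 182:167--211, 2010.

\bibitem[FvHT23]{FHT23} A. Figalli, P. van Hintum, and M. Tiba.
Sharp quantitative stability of the Brunn-Minkowski inequality.
arXiv:2310.20643, 2023.

\bibitem[FvHT25]{FHT25} A. Figalli, P. van Hintum, and M. Tiba.
Sharp quantitative stability for the Pr\'ekopa-Leindler and Borell-Brascamp-Lieb
inequalities. arXiv:2501.04656, second version.

\bibitem[GLP83]{GLP} L. Gruson, R. Lazarsfeld, and C. Peskine.
On a theorem of Castelnuovo, and the equations defining space curves.
\emph{Invent. Math.}, 72:491--506, 1983.

\bibitem[Got78]{Got} G. Gotzmann.
Eine Bedingung f\"ur die Flachheit und das Hilbertpolynom eines graduierten Ringes.
\emph{Math. Z.}, 158:61--70, 1978.

\bibitem[Gre89]{Gre} M. Green.
Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann.
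In \emph{Lecture Notes in Math.} 1389, pages 76--86. Springer, 1989.

\bibitem[Gro08]{Gro} M. Gromov.
Entropy and isoperimetry for linear and non-linear group actions.
\emph{Groups Geom. Dyn.}, 2:499--593, 2008.

\bibitem[HLX02]{HLX} X.-D. Hou, K. H. Leung, and Q. Xiang.
A generalization of an addition theorem of Kneser.
\emph{J. Number Theory}, 97:1--9, 2002.

\bibitem[KK12]{KK} K. Kaveh and A. G. Khovanskii.
Newton-Okounkov bodies, semigroups of integral points, graded algebras and intersection
theory. \emph{Ann. of Math.}, 176:925--978, 2012.

\bibitem[Laz04]{Laz} R. Lazarsfeld.
\emph{Positivity in Algebraic Geometry I, II}. Springer, 2004.

\bibitem[Lec14]{Lec} C. Lecouvey.
Pl\"unnecke and Kneser type theorems for dimension estimates.
\emph{Combinatorica}, 34:331--358, 2014.

\bibitem[LM09]{LM} R. Lazarsfeld and M. Musta\c t\u a.
Convex bodies associated to linear series.
\emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 42:783--835, 2009.

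\bibitem[Mac27]{Mac} F. S. Macaulay.
Some properties of enumeration in the theory of modular systems.
\emph{Proc. London Math. Soc.}, 26:531--555, 1927.

\bibitem[MR26]{MR} J. M. Machado and J. P. G. Ramos.
A height transportation approach to the quantitative Pr\'ekopa-Leindler inequality.
arXiv:2611.03295, 2026.

\bibitem[Pet12]{Pet} G. Petridis.
New proofs of Pl\"unnecke-type estimates for product sets in groups.
\emph{Combinatorica}, 32:721--733, 2012.

\bibitem[Ruz95]{Ruz} I. Z. Ruzsa.
Sets of sums and commutative graphs.
\emph{Studia Sci. Math. Hungar.}, 30:127--148, 1995.

\end{thebibliography}

\end{document}
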